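\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate,1]{label=(\roman*)}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of uniform posterior contraction and distinguishability
for nonlinear inverse problems}
\author{Claude}
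\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns nonlinear inverse problems with random observations and rescaled Gaussian priors. Kretschmann and Lie proved that the posterior contracts and the posterior mean converges uniformly over bounded sets of true parameters, and deduced distinguishability for infimum plug-in tests. A short proof of these results is given. The expected posterior density is bounded pointwise by a single application of H\"older's inequality, and the required bounds on the prior are read off from one Gaussian determinant. No auxiliary tests, covering numbers, isoperimetry, or correlation inequalities are used. The rates are the same, no hypothesis is added, and the polynomial bounds on the error probabilities become exponential.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the recovery of an unknown function $\theta_0$ from the data $D_N=(Y_i,X_i)_{i=1}^N$, where
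\begin{equation}
 \label{eq:model}
 Y_i=[G(\theta_0)](X_i)+\varepsilon_i,\qquad i\in\{1,\dots,N\},
\end{equation}
the forward map $G$ is nonlinear, the design points $X_i$ are random, and the noise is Gaussian. One way to decide whether $\theta_0$ belongs to a given class $H_0$ is to reject when the posterior mean is far from $H_0$. The errors of such a test are suprema over many parameters. To control them, one needs contraction of the posterior and convergence of its mean \emph{uniformly} in $\theta_0$.

Kretschmann and Lie \cite{KL} proved this uniform statement for forward maps that are only locally bounded and locally Lipschitz. Our aim is to give a simpler proof. It rests on the observation that the ratio of the likelihood to the marginal likelihood has two meanings. As a function of the parameter, it is the density of the posterior with respect to the prior. As a function of the data, it is the density of the sampling law with respect to the marginal law. The expected posterior density is therefore an inner product of two such ratios, and H\"older's inequality bounds it in terms of a Hellinger affinity.

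\subsection{Literature review}

The proof in \cite{KL} tracks the constants in \cite[Chapters 1 and 2]{Nic}, which builds on \cite{GGV,VZ,MNP}. The denominator of the posterior is bounded from below on an event of high probability. The numerator is bounded by covering a regularisation set with Hellinger balls and combining Le Cam--Birg\'e tests against these balls. The conditions on the prior are verified using the metric entropy of Sobolev balls, the small ball theorem of \cite{LL}, Borell's isoperimetric inequality, and the Gaussian correlation inequality. A further argument treats the posterior mean. Later work on nonlinear inverse problems, such as \cite{SS} on misspecification and \cite{GS} on adaptation, also proceeds through tests.

Several approaches avoid tests. For \emph{fractional} posteriors, prior mass near the truth and a Hellinger-type integral suffice \cite{WH,Zha,BPY}, but these bounds degenerate for the ordinary posterior considered here. The approach of \cite{DFM} uses local Lipschitz continuity of the posterior in a Wasserstein distance. The general contraction theorem of \cite{Mil} assumes a deviation condition on the log-likelihood, which has to be verified for each model.

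The closest precedents for our argument that we know are the use of pairwise affinities for countable models in \cite[Section 2]{Bir}, extended there by covering, and the exchange of the true and a competing parameter in \cite{HRS}. The symmetric kernel formed by the expected posterior appears in Eaton's work on admissibility \cite{Eat}. The comparison of the sampling law with the marginal law is developed in \cite{Kle}, and a H\"older-type bound outside a sieve is also used in \cite{Mil}. We have not found the pointwise inequality \eqref{eq:pointwise} used for posterior contraction before. Our treatment of the prior consists of classical computations. The determinant is familiar from Gaussian process regression \cite{SKF}, and the pairing of two exponential moments is modelled on Maurey's infimal convolution argument \cite{Mau}.

\subsection{Contributions}

\begin{enumerate}
 \item We replace the tests, the coverings, and the event controlling the denominator by three elementary inequalities that hold for every prior (Lemma~\ref{lem:holder}).
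 \item We obtain both the small ball probability and the prior mass of the regularisation sets from the moment generating function of a squared normal variable (Lemma~\ref{lem:prior}).
 \item We deduce one estimate (Theorem~\ref{thm:forward}) that yields uniform contraction, uniform convergence of the posterior mean, and distinguishability in the $L^2_\zeta$, Sobolev, and supremum norms (Theorem~\ref{thm:main}). These two theorems contain the main theorem \cite[Theorem 4.10]{KL} and its consequences in \cite[Sections 4.2 and 4.3]{KL}; see Remark~\ref{rem:comparison}.
\end{enumerate}
No result from \cite{KL} or from the theory of posterior contraction is used. We quote only Fernique's theorem, the Cameron--Martin inequality, the Karhunen--Lo\`eve expansion, and basic properties of Sobolev spaces.

\subsection{Structure}

Section~\ref{sec:general} contains the general inequalities. In Section~\ref{sec:ip}, we state the assumptions and prove the two theorems. Section~\ref{sec:conclusion} gives concluding remarks. Appendix~\ref{sec:deferred} contains the computation for the prior and the proof of a supplementary result.

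\subsection{Notation}

The closed ball of radius $M$ around $0$ in a normed space $\calR$ is $B_\calR(M)$, and $\hookrightarrow$ denotes a continuous embedding. Complements $A^\complement$ are taken in the parameter space. The spaces $L^2$ and $H^\tau$ are based on Lebesgue measure, and $L^2_\zeta$ on a measure $\zeta$. The symbol $\lesssim$ hides a constant that depends neither on $N$ nor on the functions and indices that vary in the inequality.

\section{Bounds for the expected posterior}
\label{sec:general}

Let $(p_\theta)_{\theta\in\Theta}$ be a jointly measurable family of strictly positive probability densities for data $D$, with respect to a $\sigma$-finite measure $\mu$. Let $\Pi$ be a prior on $\Theta$. Write $E_\theta$ for expectation under $p_\theta$, and $\overline E$ for expectation under the marginal density $\overline p\coloneqq\int p_u\di\Pi(u)$. The ratio $q_\theta\coloneqq p_\theta/\overline p$ satisfies
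\begin{equation}
 \label{eq:two_roles}
 \mathrm d\Pi(\theta\,|\,D)=q_\theta(D)\di\Pi(\theta)
 \qquad\text{and}\qquad
 E_\theta[g]=\overline E[q_\theta g]
\end{equation}
for every measurable function $g\ge0$ of the data. Define
\[
 I(\theta)\coloneqq\overline E[q_\theta^3]=\int p_\theta^3\,\overline p^{\,-2}\di\mu,
 \qquad
 \rho_t(\theta,u)\coloneqq\int p_\theta^t\,p_u^{1-t}\di\mu .
\]
In particular, $\rho_{1/2}$ is the Hellinger affinity.

\begin{lemma}
 \label{lem:holder}
 For all $\theta,\theta_0\in\Theta$, every measurable $B\subseteq\Theta$ with $\Pi(B)>0$, and every measurable $f\colon\Theta\to[0,\infty)$,
 \begin{align}
  I(\theta)&\le\Pi(B)^{-2}\sup_{u\in B}\rho_3(\theta,u),
  \label{eq:moment}\\
  E_{\theta_0}[q_\theta]&\le\rho_{1/2}(\theta_0,\theta)^{1/2}\,I(\theta_0)^{1/4}\,I(\theta)^{1/4},
  \label{eq:pointwise}\\
  E_{\theta_0}\int f\di\Pi(\cdot\,|\,D)&\le I(\theta_0)^{1/3}\,\norm{f}_{L^{3/2}(\Pi)} .
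  \label{eq:global}
 \end{align}
\end{lemma}

\begin{proof}
Let $\Pi_B$ be $\Pi$ conditioned on $B$. Since $\overline p\ge\Pi(B)\int p_u\di\Pi_B(u)$, Jensen's inequality gives $\overline p^{\,-2}\le\Pi(B)^{-2}\int p_u^{-2}\di\Pi_B(u)$. Multiplying by $p_\theta^3$ and integrating proves \eqref{eq:moment}.

By \eqref{eq:two_roles},
\[
 E_{\theta_0}[q_\theta]=\overline E[q_{\theta_0}q_\theta]
 =\overline E\big[(q_{\theta_0}q_\theta)^{1/4}\cdot q_{\theta_0}^{3/4}\cdot q_\theta^{3/4}\big].
\]
As $\overline E[(q_{\theta_0}q_\theta)^{1/2}]=\rho_{1/2}(\theta_0,\theta)$, H\"older's inequality with exponents $(2,4,4)$ proves \eqref{eq:pointwise}.

For $g\coloneqq\int f\di\Pi(\cdot\,|\,D)$, Jensen's inequality gives
$\overline E[g^{3/2}]\le\overline E\int f(\theta)^{3/2}q_\theta\di\Pi(\theta)=\int f^{3/2}\di\Pi$.
H\"older's inequality with exponents $(3,\frac32)$, applied to $\overline E[q_{\theta_0}g]$, proves \eqref{eq:global}.
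\end{proof}

We shall use \eqref{eq:pointwise} for those $\theta$ whose neighbourhoods have enough prior mass for \eqref{eq:moment} to be effective. The remaining $\theta$ form a set of small prior mass, to which we apply \eqref{eq:global}.

\section{Nonlinear inverse problems with random observations}
\label{sec:ip}

We work in the setting of \cite[Section 4]{KL}. Let $\calZ\subset\R^d$ be a bounded smooth domain with a probability measure $\zeta$, and let $(\X,\lambda)$ be a probability space. Let $V$ and $W$ be finite-dimensional Euclidean spaces; a different norm on $W$ would only change constants. The parameter space $\Theta$ is a Borel linear subspace of $L^2_\zeta(\calZ,W)$, and $\calR\subseteq\Theta$ is a linear subspace that is separable under a norm $\norm{\cdot}_\calR$. The forward map is $G\colon\Theta\to L^2_\lambda(\X,V)$. In \eqref{eq:model}, the variables $X_i\sim\lambda$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2\mathrm{Id}_V)$, $\sigma>0$, are independent. We write $P^N_{\theta_0}$ and $E^N_{\theta_0}$ for the law of $D_N$ and its expectation, and set
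\[
 d_G(\theta,u)\coloneqq\norm{G(\theta)-G(u)}_{L^2_\lambda}.
\]
For the index $\kappa$ in the next assumption, we abbreviate the norm of $(H^\kappa(\calZ))^*$ by
$\norm{\theta}_*\coloneqq\sup\{|\langle\theta,g\rangle_{L^2}|:\norm{g}_{H^\kappa}\le1\}$.

\begin{assumption}[Forward map]
 \label{ass:forward}
 There is $\kappa\ge0$ with the following property. For each $M>0$, there are finite $U(M)\ge1$ and $L(M)>0$ such that
 \[
  \norm{G(\theta)}_\infty\le U(M)
  \quad\text{and}\quad
  d_G(\theta,u)\le L(M)\norm{\theta-u}_*,
  \qquad\forall\,\theta,u\in B_\calR(M).
 \]
\end{assumption}

\begin{assumption}[Base prior]
 \label{ass:prior}
 The law $\Pi'$ of $\theta'$ is a centred Gaussian Borel measure on $\Theta$ with $\Pi'(\calR)=1$. Its reproducing kernel Hilbert space satisfies $\calH\hookrightarrow H^\alpha(\calZ)$ for some $\alpha>0$.
\end{assumption}

\begin{assumption}[Stability]
 \label{ass:stability}
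 There is $\eta>0$ with the following property. For each $M>0$, there are $L',\delta_0>0$ such that $\norm{\theta-u}_{L^2_\zeta}\le L'\delta^\eta$ whenever $\theta,u\in B_\calR(M)$, $0<\delta\le\delta_0$, and $d_G(\theta,u)\le\delta$.
\end{assumption}

We keep the conventions that are implicit in \cite{KL,Nic} and give meaning to the posterior and to the sets \eqref{eq:sieve} below: the map $(\theta,x)\mapsto[G(\theta)](x)$ is jointly measurable, and $\theta'$ is regarded as a Gaussian random element both of $\calR$ and of $(H^\kappa)^*$.

Put $s\coloneqq\alpha+\kappa$ and
\[
 \delta_N\coloneqq N^{-s/(2s+d)},\qquad n\coloneqq N\delta_N^2,
 \qquad\text{so that}\qquad n\ge1\quad\text{and}\quad\delta_N=n^{-s/d}.
\]
The prior $\Pi_N$ is the law of $n^{-1/2}\theta'$, and $\Pi_N(\cdot\,|\,D_N)$ is the posterior. The regularisation sets are
\begin{equation}
 \label{eq:sieve}
 \Theta_N(M)\coloneqq\big\{\theta\in B_\calR(M):\theta=\theta_1+\theta_2,\ \norm{\theta_1}_*\le M\delta_N,\ \norm{\theta_2}_\calH\le M\big\}.
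\end{equation}
From now on, the notation of Section~\ref{sec:general} refers to the prior $\Pi_N$ and to the density $p_\theta$ of the whole sample $D_N$ with respect to $(\mathrm dy\otimes\lambda)^{\otimes N}$.

We use the following facts about Gaussian measures; see \cite[Chapters 2 and 3]{Bog} and, for (G2), \cite[Corollary 2.6.18]{GN}.
\begin{enumerate}[label=(G\arabic*)]
 \item (Fernique) If $\norm{\cdot}$ is a measurable seminorm with $\norm{\theta'}<\infty$ almost surely, then $E\exp(c\norm{\theta'}^2)\le2$ for all sufficiently small $c>0$.
 \item (Cameron--Martin) We have $\calH\subseteq\calR$, with $\norm{h}_\calR\le C_\calH\norm{h}_\calH$ for some constant $C_\calH$. If $h\in\calH$ and $B=-B$ is measurable, then $\Pi'(h+B)\ge e^{-\norm{h}_\calH^2/2}\,\Pi'(B)$.
 \item (Karhunen--Lo\`eve) Almost surely, $\theta'=\sum_j\xi_je_j$ in the Hilbert space $(H^\kappa)^*$. Here the $\xi_j$ are independent standard normal variables, the $e_j$ are orthonormal in $\calH$ and orthogonal in $(H^\kappa)^*$, and the sequence $\nu_j\coloneqq\norm{e_j}_*^2$ is nonincreasing and summable.
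\end{enumerate}

\subsection{Uniform forward posterior contraction}

\begin{theorem}[Uniform forward posterior contraction]
 \label{thm:forward}
 Suppose that Assumptions~\ref{ass:forward} and~\ref{ass:prior} hold. Let $S$ be a bounded subset of $\calH$ and let $b>0$. For every sufficiently large $M$, we have $S\subseteq B_\calR(M)$, and there is $m_0>0$ such that the following holds. For all $m\ge m_0$, $N\in\N$, and $\theta_0\in S$, the set
 \[
  F_N\coloneqq\{\theta\in\Theta_N(M):d_G(\theta,\theta_0)\le m\delta_N\}
 \]
 satisfies, for every measurable $f\colon\Theta\to[0,\infty)$,
 \begin{equation}
  \label{eq:master}
  E^N_{\theta_0}\int_{F_N^\complement}f\di\Pi_N(\cdot\,|\,D_N)\le e^{-2bn}\,\norm{f}_{L^2(\Pi_N)}.
 \end{equation}
 In particular,
 \begin{equation}
  \label{eq:forward}
  P^N_{\theta_0}\big(\Pi_N(F_N\,|\,D_N)\le1-e^{-bn}\big)\le e^{-bn}.
 \end{equation}
\end{theorem}

The proof needs one computation for the likelihood and one for the prior.

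\begin{lemma}[Likelihood bounds]
 \label{lem:likelihood}
 For each $U>0$, there are $c_+(U),c_-(U)>0$ such that, whenever $\norm{G(\theta)}_\infty\le U$ and $\norm{G(u)}_\infty\le U$,
 \[
  \rho_3(\theta,u)\le e^{c_+(U)Nd_G(\theta,u)^2}
  \qquad\text{and}\qquad
  \rho_{1/2}(\theta,u)\le e^{-c_-(U)Nd_G(\theta,u)^2}.
 \]
\end{lemma}

\begin{proof}
Let $w(x)\coloneqq\norm{[G(\theta)-G(u)](x)}_V^2\in[0,4U^2]$ and $\tau\coloneqq t(t-1)/(2\sigma^2)$. Completing the square gives $\rho_t(\theta,u)=(\int e^{\tau w}\di\lambda)^N$. By convexity, $e^{\tau w}\le1+c_tw$ with $c_t\coloneqq(e^{4U^2\tau}-1)/(4U^2)$. Hence $\rho_t(\theta,u)\le\exp(c_tNd_G(\theta,u)^2)$, and $c_3>0>c_{1/2}$.
\end{proof}

\begin{lemma}[Prior mass bounds]
 \label{lem:prior}
 Under Assumption~\ref{ass:prior}, there are $a,c,r>0$ such that for all $N\in\N$ and $M>0$,
 \[
  \Pi_N(B_N)\ge e^{-(a+1)n}
  \qquad\text{and}\qquad
  \Pi_N\big(\Theta_N(M)^\complement\big)\le3e^{(a-cM^2)n},
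 \]
 where $B_N\coloneqq\{u\in B_\calR(r):\norm{u}_*\le r\delta_N\}$.
\end{lemma}

Lemma~\ref{lem:prior} is proved in Appendix~\ref{sec:proof_prior}.

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
\emph{Step 1.} We show that for each $M>0$ there is $A(M)<\infty$ with
\begin{equation}
 \label{eq:I_bound}
 I(\theta)\le e^{A(M)n},\qquad\forall\,N\in\N,\ \theta\in\Theta_N(M).
\end{equation}
Write $\theta=\theta_1+\theta_2$ as in \eqref{eq:sieve} and let $B\coloneqq\theta_2+B_N$. By (G2) with $h=\sqrt n\,\theta_2$ and by Lemma~\ref{lem:prior}, we have $\Pi_N(B)\ge e^{-(M^2/2+a+1)n}$. If $u\in B$, then $\norm{u-\theta}_*\le(M+r)\delta_N$, and both $u$ and $\theta$ lie in $B_\calR(M')$ for $M'\coloneqq M+C_\calH M+r$. Thus \eqref{eq:moment}, Assumption~\ref{ass:forward}, and Lemma~\ref{lem:likelihood} give \eqref{eq:I_bound} with
\[
 A(M)\coloneqq M^2+2a+2+c_+(U(M'))\,L(M')^2(M+r)^2 .
\]

\emph{Step 2.} We choose $M$. Fix $M_S$ with $S\subseteq B_\calH(M_S)\cap B_\calR(M_S)$. Taking $\theta_1=0$ in \eqref{eq:sieve} shows that $S\subseteq\Theta_N(M_S)$ for all $N$. For any measurable set $\Gamma$, H\"older's inequality gives $\norm{f\mathbf 1_\Gamma}_{L^{3/2}(\Pi_N)}\le\Pi_N(\Gamma)^{1/6}\norm{f}_{L^2(\Pi_N)}$. Hence, by \eqref{eq:global}, \eqref{eq:I_bound}, and Lemma~\ref{lem:prior},
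\[
 E^N_{\theta_0}\int_{\Theta_N(M)^\complement}f\di\Pi_N(\cdot\,|\,D_N)
 \le e^{A(M_S)n/3}\big(3e^{(a-cM^2)n}\big)^{1/6}\norm{f}_{L^2(\Pi_N)} .
\]
As $n\ge1$, for every sufficiently large $M\ge M_S$ the right-hand side is at most $\frac12e^{-2bn}\norm{f}_{L^2(\Pi_N)}$ for all $N$. Fix such an $M$.

\emph{Step 3.} We choose $m_0$. Let $\theta\in\Theta_N(M)\setminus F_N$. Then $Nd_G(\theta,\theta_0)^2>m^2n$, and both $\theta$ and $\theta_0$ belong to $\Theta_N(M)$. By \eqref{eq:pointwise}, \eqref{eq:I_bound}, and Lemma~\ref{lem:likelihood},
\[
 E^N_{\theta_0}[q_\theta]\le\exp\Big(\tfrac n2\big[A(M)-c_-(U(M))\,m^2\big]\Big)\le\tfrac12e^{-2bn},
\]
provided that $m^2\ge m_0^2\coloneqq(A(M)+4b+2)/c_-(U(M))$. Integrate this bound against $f\di\Pi_N$ over $\Theta_N(M)\setminus F_N$, use Tonelli's theorem, and add the bound from Step 2. Since $\norm{f}_{L^1(\Pi_N)}\le\norm{f}_{L^2(\Pi_N)}$, this proves \eqref{eq:master}. Taking $f=1$ and applying Markov's inequality gives \eqref{eq:forward}.
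\end{proof}

Uniformity needs no separate argument, because $\theta_0$ enters only as a point of $\Theta_N(M_S)$. Nothing is assumed about the growth of $U(M)$ or $L(M)$, because Step 2 involves $A(M_S)$ and not $A(M)$.

\subsection{Uniform posterior contraction and distinguishability in \texorpdfstring{$L^2_\zeta$}{L2}, Sobolev, and supremum norms}

We treat three choices of a Banach space $\B$ and an exponent $\gamma$ together:
\begin{enumerate}[label=(\alph*)]
 \item $\B=L^2_\zeta(\calZ)$ and $\gamma=\eta$;
 \item $\B=H^{\beta'}(\calZ)$ with $0\le\beta'<\beta$, and $\gamma=\eta(\beta-\beta')/\beta$;
 \item $\B=C(\overline\calZ)$ with the supremum norm, and $\gamma=\eta(\beta-\beta')/\beta$ with $d/2<\beta'<\beta$.
\end{enumerate}
In cases (b) and (c) we assume, as in \cite{KL}, that $\calR\hookrightarrow H^\beta(\calZ)$ for some $\beta>d/2$ and that $\zeta$ has a Lebesgue density that is essentially bounded away from zero. In each case, $\norm{\theta'}_\B$ has finite moments by (G1). For fixed data, the posterior density $q_\theta$ is bounded in $\theta$, so the posterior mean $\overline\theta_N\coloneqq\int\theta\di\Pi_N(\theta\,|\,D_N)$ exists as a Bochner integral in $\B$.

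\begin{theorem}[Uniform contraction, posterior mean, and distinguishability]
 \label{thm:main}
 Suppose that Assumptions~\ref{ass:forward}--\ref{ass:stability} hold, and let $S$, $b$, and $M$ be as in Theorem~\ref{thm:forward}. There are $N^*\in\N$ and, for each choice of $(\B,\gamma)$ above, $K_0>0$ such that the following statements hold for all $N\ge N^*$ and $K\ge K_0$, with $t_N\coloneqq K\delta_N^\gamma$.
 \begin{enumerate}
  \item For every $\theta_0\in S$,
  \[
   P^N_{\theta_0}\Big(\Pi_N\big(\{\theta\in\Theta_N(M):\norm{\theta-\theta_0}_\B\le t_N\}\,\big|\,D_N\big)\le1-e^{-bn}\Big)\le e^{-bn}.
  \]
  \item For every $\theta_0\in S$, we have $P^N_{\theta_0}(\norm{\overline\theta_N-\theta_0}_\B\ge t_N)\le e^{-bn}$.
  \item Let $H_0\subseteq S$ and $H_{1,N}\subseteq\{\theta\in S:\inf_{h\in H_0}\norm{\theta-h}_\B\ge2t_N\}$. The test $\Psi_N\coloneqq\mathbf 1_{T_N>t_N}$ with $T_N\coloneqq\inf_{h\in H_0}\norm{\overline\theta_N-h}_\B$ satisfies
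  \[
   \sup_{\theta_0\in H_0}P^N_{\theta_0}(\Psi_N=1)\le e^{-bn}
   \qquad\text{and}\qquad
   \sup_{\theta_0\in H_{1,N}}P^N_{\theta_0}(\Psi_N=0)\le e^{-bn}.
  \]
 \end{enumerate}
\end{theorem}

The stability, interpolation, and plug-in steps in the following proof are the usual ones \cite{KL,Nic,GN}.

\begin{proof}
Take $F_N$ with $m=m_0$. Choose $N^*$ such that $m_0\delta_{N^*}\le\delta_0$, where $\delta_0$ corresponds to $M$ in Assumption~\ref{ass:stability}. Let $N\ge N^*$, $\theta_0\in S$, $\theta\in F_N$, and $v\coloneqq\theta-\theta_0$. Then $\norm{v}_{L^2_\zeta}\le L'(m_0\delta_N)^\eta$. In cases (b) and (c), we also have $\norm{v}_{L^2}\lesssim\norm{v}_{L^2_\zeta}$ and $\norm{v}_{H^\beta}\lesssim M$. The Sobolev interpolation inequality \cite[Chapter 1]{LM} then gives
\[
 \norm{v}_{H^{\beta'}}\lesssim\norm{v}_{L^2}^{(\beta-\beta')/\beta}\norm{v}_{H^\beta}^{\beta'/\beta}\lesssim\delta_N^\gamma,
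\]
and $\norm{v}_\infty\lesssim\norm{v}_{H^{\beta'}}$ if $\beta'>d/2$. Hence in all three cases, for $K_0$ large enough,
\begin{equation}
 \label{eq:inclusion}
 \norm{\theta-\theta_0}_\B\le t_N/2,\qquad\forall\,\theta\in F_N.
\end{equation}

(i) This follows from \eqref{eq:inclusion} and \eqref{eq:forward}.

(ii) Let $f(\theta)\coloneqq\norm{\theta-\theta_0}_\B$. Since $n\ge1$ and $\calH\hookrightarrow\B$, there is $C$ with $\norm{f}_{L^2(\Pi_N)}\le C$ for all $N$ and $\theta_0\in S$. By \eqref{eq:inclusion},
\[
 \norm{\overline\theta_N-\theta_0}_\B\le\frac{t_N}2+\int_{F_N^\complement}f\di\Pi_N(\cdot\,|\,D_N).
\]
By \eqref{eq:master} and Markov's inequality, the integral is at least $t_N/2$ with probability at most $2CK^{-1}n^{\gamma s/d}e^{-2bn}$. As $n^{\gamma s/d}e^{-bn}$ is bounded in $n$, this is at most $e^{-bn}$ after enlarging $K_0$.

(iii) Suppose that $\norm{\overline\theta_N-\theta_0}_\B<t_N$. Then $T_N<t_N$ if $\theta_0\in H_0$, and $T_N>t_N$ by the triangle inequality if $\theta_0\in H_{1,N}$. Now apply (ii).
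\end{proof}

\begin{remark}[Comparison with \cite{KL}]
 \label{rem:comparison}
 The bounds in \cite{KL} have the form $C/n$, with $C=4(U^2+1)$ for contraction and $C=6(U^2+1)$ for the posterior mean and the tests in $L^2_\zeta$, where $U=U(M)$. The exceptional events in \eqref{eq:forward} and in Theorem~\ref{thm:main}(i) increase with $b$. We may therefore assume that $b\ge1$, and then $e^{-bn}\le1/n$.

 The radii in \cite{KL} are written as $mC_U^{-1/2}\delta_N$ and $L'(mC_U^{-1/2}\delta_N)^\eta$, where $C_U=(1-e^{-U^2/2})/(2U^2)$ and $m$ is sufficiently large. They are admissible here as soon as $mC_U^{-1/2}\ge m_0$ and $L'(mC_U^{-1/2})^\eta\ge K_0$. Thus \eqref{eq:forward} and case (a) give Theorem 4.10 and Corollaries 4.11 and 4.13 of \cite{KL}. Cases (b) and (c) give the conclusions of Theorem 4.14 and Corollaries 4.15 and 4.16. The additional hypothesis made there for $\kappa\ge\frac12$, that $\calH$ embeds into the closure of $C_{\mathrm c}^\infty(\calZ)$ in $H^\alpha(\calZ)$, is not needed.
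\end{remark}

In \cite{KL}, the posterior mean is reached through a conditional result, Theorem 4.7, which takes contraction in an arbitrary Banach norm as a hypothesis. Our proof bypasses that result, but it too follows from Lemma~\ref{lem:holder}.

\begin{proposition}[Contraction implies convergence of the posterior mean]
 \label{prop:conditional}
 Suppose that $G$ satisfies the boundedness condition in Assumption~\ref{ass:forward}, that $\Pi'$ is a centred Gaussian measure carried by a separable Banach space $\B$, and that $S$ is bounded in $\B$ and in $\calR$. Suppose that for some $A,U>0$, all $N\in\N$, and all $\theta_0\in S$,
 \[
  \Pi_N\big(\{u:d_G(u,\theta_0)\le\delta_N,\ \norm{G(u)}_\infty\le U\}\big)\ge e^{-An}.
 \]
 Then there is $b_0$ such that for all $b\ge b_0$ and $C,\eta>0$, all sufficiently large $N$, and all $\theta_0\in S$,
 \[
  P^N_{\theta_0}\big(\norm{\overline\theta_N-\theta_0}_\B>2C\delta_N^\eta\big)
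  \le P^N_{\theta_0}\Big(\Pi_N\big(\norm{\theta-\theta_0}_\B>C\delta_N^\eta\,\big|\,D_N\big)\ge e^{-bn}\Big)+e^{-n}.
 \]
\end{proposition}

The proof is in Appendix~\ref{sec:proof_conditional}. The doubling of $C$ and the restriction to large $N$ also occur in the proof in \cite{KL}.

\section{Conclusion and outlook}
\label{sec:conclusion}

We have derived uniform contraction, convergence of the posterior mean, and distinguishability from a pointwise bound on the expected posterior density. The results apply in particular to the ODE models of \cite[Section 5]{KL}, for which Assumptions~\ref{ass:forward} and~\ref{ass:stability} are verified there with $\kappa=0$ and $\eta=1$. The results of \cite{KL} on MAP estimators rest on different hypotheses and are not addressed here.

The complexity of the model enters through the prior mass near \emph{every} point of $\Theta_N(M)$. This property implies an entropy bound by the volume argument of \cite{KuL}, but \eqref{eq:pointwise} allows us to use it directly. The cost is that $c_+(U)$ grows exponentially in $U^2$, so the multiplier $m_0$, whose counterpart in \cite{KL} is unspecified, may be very large. Obtaining critical values of practical size would require a finer analysis.

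\begin{thebibliography}{99}
\small

\bibitem{BPY} A.~Bhattacharya, D.~Pati, and Y.~Yang, Bayesian fractional posteriors, \emph{Ann. Statist.} 47 (2019), 39--66.

\bibitem{Bir} L.~Birg\'e, About the non-asymptotic behaviour of Bayes estimators, \emph{J. Statist. Plann. Inference} 166 (2015), 67--77.

\bibitem{Bog} V.\,I.~Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.

\bibitem{DFM} E.~Dolera, S.~Favaro, and E.~Mainini, Strong posterior contraction rates via Wasserstein dynamics, \emph{Probab. Theory Related Fields} 189 (2024), 659--720.

\bibitem{Eat} M.\,L.~Eaton, A statistical diptych: admissible inferences---recurrence of symmetric Markov chains, \emph{Ann. Statist.} 20 (1992), 1147--1179.

\bibitem{GGV} S.~Ghosal, J.\,K.~Ghosh, and A.\,W.~van der Vaart, Convergence rates of posterior distributions, \emph{Ann. Statist.} 28 (2000), 500--531.

\bibitem{GN} E.~Gin\'e and R.~Nickl, \emph{Mathematical Foundations of Infinite-Dimensional Statistical Models}, Cambridge University Press, 2016.

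\bibitem{GS} M.~Giordano and B.~Szab\'o, On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems, preprint, arXiv:2612.42746.

\bibitem{HRS} M.~Hoffmann, J.~Rousseau, and J.~Schmidt-Hieber, On adaptive posterior concentration rates, \emph{Ann. Statist.} 43 (2015), 2259--2295.

\bibitem{Kle} B.\,J.\,K.~Kleijn, Frequentist validity of Bayesian limits, \emph{Ann. Statist.} 49 (2021), 182--202.

\bibitem{KL} R.~Kretschmann and H.\,C.~Lie, Goodness-of-fit testing for nonlinear inverse problems with random observations, arXiv preprint, February 2026.

\bibitem{KuL} J.~Kuelbs and W.\,V.~Li, Metric entropy and the small ball problem for Gaussian measures, \emph{J. Funct. Anal.} 116 (1993), 133--157.

\bibitem{LL} W.\,V.~Li and W.~Linde, Approximation, metric entropy and small ball estimates for Gaussian measures, \emph{Ann. Probab.} 27 (1999), 1556--1578.

\bibitem{LM} J.-L.~Lions and E.~Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol.~I, Springer, 1972.

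\bibitem{Mau} B.~Maurey, Some deviation inequalities, \emph{Geom. Funct. Anal.} 1 (1991), 188--197.

\bibitem{Mil} T.~Mildner, Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces, preprint, arXiv:2611.23214.

\bibitem{MNP} F.~Monard, R.~Nickl, and G.\,P.~Paternain, Consistent inversion of noisy non-Abelian X-ray transforms, \emph{Comm. Pure Appl. Math.} 74 (2021), 1045--1099.

\bibitem{Nic} R.~Nickl, \emph{Bayesian Non-linear Statistical Inverse Problems}, EMS Press, 2023.

\bibitem{SKF} M.\,W.~Seeger, S.\,M.~Kakade, and D.\,P.~Foster, Information consistency of nonparametric Gaussian process methods, \emph{IEEE Trans. Inform. Theory} 54 (2008), 2376--2382.

\bibitem{SS} F.~Seizilles and M.~Siebel, Posterior contraction under misspecification and heteroscedasticity in non-linear inverse problems, preprint, arXiv:2603.28177.

\bibitem{VZ} A.\,W.~van der Vaart and J.\,H.~van Zanten, Rates of contraction of posterior distributions based on Gaussian process priors, \emph{Ann. Statist.} 36 (2008), 1435--1463.

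\bibitem{WH} S.~Walker and N.\,L.~Hjort, On Bayesian consistency, \emph{J. R. Stat. Soc. Ser. B} 63 (2001), 811--821.

\bibitem{Zha} T.~Zhang, From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation, \emph{Ann. Statist.} 34 (2006), 2180--2210.

\end{thebibliography}

\appendix

\section{Deferred proofs}
\label{sec:deferred}

\subsection{Proof of the prior mass bounds}
\label{sec:proof_prior}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
With $\nu_j$ from (G3), define
\[
 x_j\coloneqq\nu_j/\delta_N^2,\qquad \Delta_N\coloneqq\prod_j(1+x_j)^{1/2}.
\]

\emph{Step 1.} We show that $\Delta_N\le e^{an}$ for some $a>0$ and all $N$. We first bound $\nu_j$ by the standard Aubin--Nitsche duality argument. Fix an open cube containing $\overline\calZ$. Let $\mathcal E_k$ consist of the restrictions to $\calZ$ of the $W$-valued trigonometric polynomials on this cube that have degree less than $k$ in each variable, so that $\dim\mathcal E_k\lesssim k^d$. For $\tau\ge0$, each $g\in H^\tau(\calZ)$ has an extension that is compactly supported in the cube and has $H^\tau$ norm $\lesssim\norm{g}_{H^\tau}$ \cite[Chapter 1]{LM}. Truncating its Fourier series gives $\dist_{L^2}(g,\mathcal E_k)\lesssim k^{-\tau}\norm{g}_{H^\tau}$. If $h\in\calH$ is $L^2$-orthogonal to $\mathcal E_k$, then for all $g\in H^\kappa(\calZ)$,
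\[
 |\langle h,g\rangle_{L^2}|\le\dist_{L^2}(h,\mathcal E_k)\,\dist_{L^2}(g,\mathcal E_k)
 \lesssim k^{-s}\norm{h}_\calH\norm{g}_{H^\kappa}.
\]
For $j>\dim\mathcal E_k$, the span of $e_1,\dots,e_j$ contains such an $h$ with $\norm{h}_\calH=1$, and so $\nu_j\le\norm{h}_*^2\lesssim k^{-2s}$. Hence $\nu_j\le C_0j^{-2s/d}$ for some $C_0$ and all $j$, that is, $x_j\le C_0(j/n)^{-2s/d}$.

If $2s>d$, then comparison of the sum with an integral gives
\[
 2\log\Delta_N\le n\int_0^\infty\log\big(1+C_0t^{-2s/d}\big)\di t,
\]
and the integral is finite. If $2s\le d$, then $\delta_N^{-2}\le n$, and so $2\log\Delta_N\le\sum_jx_j\le n\sum_j\nu_j$.

\emph{Step 2.} We express $\Delta_N^{-1}$ and $\Delta_N$ as exponential moments. Let $\theta\coloneqq n^{-1/2}\theta'\sim\Pi_N$, and put
\[
 \theta_2\coloneqq n^{-1/2}\sum_j\frac{x_j}{1+x_j}\,\xi_je_j,\qquad\theta_1\coloneqq\theta-\theta_2 .
\]
The series converges almost surely in $\calH$, since $\sum_jx_j<\infty$. By the orthogonality relations in (G3),
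\[
 N\norm{\theta}_*^2=\sum_jx_j\xi_j^2,
 \qquad
 Q\coloneqq N\norm{\theta_1}_*^2+n\norm{\theta_2}_\calH^2
 =\sum_j\frac{x_j+x_j^2}{(1+x_j)^2}\,\xi_j^2=\sum_j\frac{x_j}{1+x_j}\,\xi_j^2 .
\]
Since $Ee^{t\xi_j^2/2}=(1-t)^{-1/2}$ for $t<1$, independence yields
\begin{equation}
 \label{eq:determinant}
 Ee^{-N\norm{\theta}_*^2/2}=\Delta_N^{-1}\ge e^{-an}
 \qquad\text{and}\qquad
 Ee^{Q/2}=\Delta_N\le e^{an}.
\end{equation}

\emph{Step 3.} By (G1) and Markov's inequality, there is $c\in(0,\frac12]$ with $\Pi_N(\norm{\theta}_\calR>M)\le2e^{-cM^2n}$ for all $M>0$ and $N\in\N$. Define $r>0$ by $cr^2=a+2$. Outside $B_N$, either $N\norm{\theta}_*^2>r^2n$ or $\norm{\theta}_\calR>r$. The first part of \eqref{eq:determinant} therefore gives
\[
 e^{-an}\le\Pi_N(B_N)+e^{-r^2n/2}+2e^{-cr^2n}\le\Pi_N(B_N)+3e^{-(a+2)n}.
\]
As $1-3e^{-2n}\ge e^{-n}$ for $n\ge1$, it follows that $\Pi_N(B_N)\ge e^{-(a+1)n}$.

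If $Q\le M^2n$ and $\norm{\theta}_\calR\le M$, then $\theta\in\Theta_N(M)$. The second part of \eqref{eq:determinant} and Markov's inequality thus give
\[
 \Pi_N\big(\Theta_N(M)^\complement\big)\le e^{(a-M^2/2)n}+2e^{-cM^2n}\le3e^{(a-cM^2)n}.\qedhere
\]
\end{proof}

\subsection{Proof that contraction implies convergence of the posterior mean}
\label{sec:proof_conditional}

\begin{proof}[Proof of Proposition~\ref{prop:conditional}]
Enlarge $U$ so that $\norm{G(\theta_0)}_\infty\le U$ for all $\theta_0\in S$. By \eqref{eq:moment} and Lemma~\ref{lem:likelihood}, we have $I(\theta_0)\le e^{A'n}$ on $S$, with $A'\coloneqq2A+c_+(U)$. Let $g\coloneqq\int\norm{\theta-\theta_0}_\B^2\di\Pi_N(\theta\,|\,D_N)$. By \eqref{eq:global} and (G1), $E^N_{\theta_0}[g]\lesssim e^{A'n/3}$ uniformly on $S$. On the event that $\Pi_N(\norm{\theta-\theta_0}_\B>C\delta_N^\eta\,|\,D_N)<e^{-bn}$, the Cauchy--Schwarz inequality gives, as in \cite{KL,Nic},
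\[
 \norm{\overline\theta_N-\theta_0}_\B\le C\delta_N^\eta+(e^{-bn}g)^{1/2}.
\]
By Markov's inequality, the last term exceeds $C\delta_N^\eta$ with probability $\lesssim n^{2\eta s/d}e^{(A'/3-b)n}$. For $b\ge b_0\coloneqq A'/3+2$ and all sufficiently large $N$, this probability is at most $e^{-n}$.
\end{proof}

\end{document}
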